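\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{\bf On the Per-User Sample Complexity of Reinforcement Learning with Adversarial Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server learns a tabular Markov decision process from users who play in parallel, an $\alpha$ fraction of whom report arbitrary data. Adding users does not dilute the adversary, so every user must play some minimum number of episodes. For contextual bandits with $S$ contexts and $A$ actions this number scales with $\min\{S,A\}$, whereas the available guarantee for multi-step problems scales with $S^2A$. We determine the multi-step rate. With $S$ states in total, horizon $H$, values in $[0,1]$ and polynomially many users,
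$\widetilde\Theta(\min\{S,\sqrt{SA},A^H\}\,\alpha^2/\eps^2)$
episodes per user are necessary and sufficient to find an $\eps$-optimal policy. This holds for $\alpha$ below an absolute constant and $\eps\le\alpha/H^8$, up to logarithmic factors. The algorithm runs in polynomial time, and its entire per-user cost, \emph{including exploration}, is sublinear in the number of state-action pairs.
\end{abstract}

\section{Introduction}

Recommendation platforms and federated control systems gather experience from many users at once. If all users are honest, they share the cost of reinforcement learning (RL), and the number of episodes asked of each one falls as the population grows. This gain stops when a fraction $\alpha$ of the users is adversarial. If each user contributes $k$ observations, the adversary can shift an estimated mean by order $\alpha/\sqrt k$, however many users there are \cite{qiao}. The relevant resource is therefore the number of episodes \emph{per user}.

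Kwon, Efroni, Caramanis and Mannor \cite{kwon} studied this quantity for contextual bandits. With polynomially many users, they proved that $\widetilde O(\min\{S,A\}\alpha/\eps^2)$ interactions per user suffice and that essentially $\min\{S,A\}\alpha^2/\eps^2$ are needed. For Markov decision processes (MDPs), the best guarantee that we know of comes from the regret bound of Chen, Zhang, Zhang, Wang and Zhu \cite{chen}. It gives $\widetilde O(\mathrm{poly}(H)S^2A\,\alpha^2/\eps^2)$ episodes per user when users are plentiful. For two actions, these results place the dependence on $S$ anywhere between a constant and $S^2$.

We close this gap. For two actions and a horizon of at least $\log_2 S$, the answer is $\sqrt S$. The main difficulty is that a user who plays so few episodes never sees most of the states. Individual transition probabilities then cannot be verified, and the server must explore with a model in which some routes may have been invented by the adversary.

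\medskip
\noindent\textbf{Informal result.} Let
\[
\kappa:=\min\{S,\ \sqrt{SA},\ A^H\}.
\]
With polynomially many users, the number $K^\star$ of episodes per user needed for an $\eps$-optimal policy satisfies, up to logarithmic factors,
\[
\kappa\,\frac{\alpha^2}{\eps^2}\ \lesssim\ K^\star\ \lesssim\
\underbrace{\kappa\,\frac{\alpha^2}{\eps^2}}_{\text{estimation}}
+\underbrace{\kappa\,\frac{H^8\alpha}{\eps}}_{\text{exploration}} .
\]
Sections \ref{sec:upper} and \ref{sec:lower} give the precise conditions.

\subsection{Contributions}

\begin{itemize}
\item We give a polynomial-time algorithm with the upper bound above (Theorem \ref{thm:upper}). For $H=1$ and bounded rewards, it also closes the factor $\alpha$ between the two bounds of \cite{kwon}, using a larger polynomial number of users.
\item We prove the matching lower bound (Theorem \ref{thm:lower}). It shows that adversarial users make RL polynomially harder than contextual bandits of the same size.
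\item We develop two tools. The first learns a Markov chain from untrusted batches of paths, with a leading error that does not depend on the path length (Lemma \ref{lem:query}). The second builds a policy cover from a partly false model in $\widetilde O(H)$ adaptive phases (Lemma \ref{lem:explore}).
\end{itemize}

\subsection{Notation}

Functions on a finite set are treated as vectors, with inner product $\ip{\cdot}{\cdot}$ and entrywise products and powers. The norm $\norm{\cdot}$ is Euclidean, and $(t)_+=\max\{t,0\}$. The letters $C$ and $c$ denote large and small positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(SA/(\eps\delta))$, where $\delta$ is the failure probability.

\section{Problem Formulation}

We use the parallel-user setting of \cite{kwon,chen}.

\medskip
\noindent\textbf{The MDP.} There are at most $S$ states in total, divided into at most $H$ known layers, and $A\ge2$ actions. An episode starts at a random state of the first layer. Each action produces a random reward in $[0,1]$ and a state of the next layer, or ends the episode in the last layer. The initial law, the transitions and the reward laws are unknown.

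\begin{assumption}\label{ass:value}
From every state, the optimal expected total reward is at most $1$.
\end{assumption}

This fixes the scale. To apply our upper bound with $S$ states per layer and values in $[0,H]$, replace $S$ by $HS$ and $\eps$ by $\eps/H$.

\medskip
\noindent\textbf{Users and adversaries.} There are $m$ users, and in each of $K$ rounds every user plays one episode. The user reports states and rewards, and the server chooses the actions. Honest users run independent copies of the MDP. At most $\alpha m$ users are adversarial. As in \cite{kwon}, their identities are fixed in advance and do not depend on the server's random choices. Their reports may depend on the MDP, on the honest data and on everything the server has done. Reports outside the allowed ranges are replaced by default values.

\medskip
\noindent\textbf{Objective.} The server must return a policy whose expected total reward is within $\eps$ of the optimum. Let $K^\star$ be the least $K$ for which some algorithm does so with probability at least $3/4$, for every such MDP and adversary.

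\medskip
\noindent\textbf{Kernels and occupancies.} For the upper bound we take $H\le S$ to be the exact number of layers and put $\ell:=2H+1$. The server rounds each reported reward to a random bit with the same mean. Let $\cX_h$ be the set of state-action pairs in layer $h$. Let $\cX_0=\{x_0\}$ hold a dummy pair that generates the initial state. Put $\cX=\bigcup_{h=0}^H\cX_h$ and $N=|\cX|\le SA+1$.

A \emph{kernel} $Q$ assigns to each $x\in\cX$ a law $Q_x$ on outcomes $o=(\text{reward bit},\text{next state})$. For a Markov policy $\pi$, let $d_Q^\pi(x)$ be the probability of visiting $x$, and let $J_Q(\pi)$ be the expected total reward. The true kernel is $P$.

\subsection{Estimates from Untrusted Batches}

For probability vectors $p,q$ and $\gamma\in(0,1/3]$, define
\begin{equation}\label{eq:D}
D_\gamma(p,q):=\max_{\norm f_\infty\le1}\ \bigl\{\ip{p-q}{f}-\gamma\ip{p+q}{f^2}\bigr\}.
\end{equation}
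This divergence is symmetric and jointly convex, with values in $[0,2]$. It charges relative errors below $\gamma$ quadratically and larger ones linearly. For kernels, $D_\gamma(P,Q)$ denotes the function $x\mapsto D_\gamma(P_x,Q_x)$.

\begin{definition}[$(\gamma,\tau)$-estimate]\label{def:estimate}
A vector $\tilde d\ge0$ and a kernel $\tilde P$ form a $(\gamma,\tau)$-estimate of a policy $\pi$ if, for all $u\in[0,1]^\cX$,
\[
\ip{\tilde d}{D_\gamma(\tilde P,P)}\le\tau,\qquad
\ip{d_P^\pi}{u}\le2\ip{\tilde d}{u}+\tau,\qquad
\ip{\tilde d}{u}\le2\ip{d_P^\pi}{u}+\tau .
\]
\end{definition}

\subsection{The Role of Policy Covers}\label{sec:covers}

Suppose that $u(x)\ge0$ measures the model error at $x$. A group of users running $\pi'$ lets the server enforce $\ip{d_P^{\pi'}}{u}\le t$, where $t$ is set by the number of episodes per user. Different groups can run different policies at the same time. The server can thus enforce polynomially many such constraints at the per-user price of one.

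To see what this gives, suppose that the occupancies are known and that all pairs are reachable. Let $\pi_x$ maximize $d_P^\pi(x)$, and let $\pi_0$ maximize $\sum_x\log d_P^\pi(x)$. First-order optimality gives $\sum_xd_P^\pi(x)/d_P^{\pi_0}(x)\le N$ for every $\pi$. The constraint for $\pi_x$ gives $d_P^\pi(x)u(x)\le t$. By Cauchy--Schwarz,
\begin{equation}\label{eq:ideal}
\ip{d_P^\pi}{u}\le\sqrt t\sum_x\sqrt{d_P^\pi(x)u(x)}
\le\sqrt t\,\Bigl(\sum_x\frac{d_P^\pi(x)}{d_P^{\pi_0}(x)}\Bigr)^{1/2}\ip{d_P^{\pi_0}}{u}^{1/2}\le\sqrt N\,t .
\end{equation}
A deterministic policy visits at most $S+1$ pairs, so it also satisfies $\ip{d_P^\pi}{u}\le(S+1)t$. The constraint for the uniformly random policy gives the bound $A^Ht$. These are the three terms of $\kappa$. The next section obtains them without knowledge of $P$.

\section{Upper Bound}\label{sec:upper}

We first estimate the model along one policy, then find a cover, and finally fit one model to all policies of the cover. Let $\alpha_0$ be a small absolute constant, and put
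\[
n:=4S^2A,\qquad L:=\log^2(1/\alpha)\log n .
\]

\begin{lemma}[Robust Estimation]\label{lem:query}
Let $\alpha\le\alpha_0$, $\gamma\le\alpha/\ell^2$, $\tau>0$ and $k=\lceil C\alpha^2L/(\gamma\tau)\rceil$. Suppose that a uniformly random group of
\[
g\ge C\alpha^{-2}\bigl(n\log(k/\alpha)+\log(1/\delta)\bigr)^2
\]
users runs a Markov policy $\pi$ for $k$ episodes each. A polynomial-time algorithm computes from their reports a $(\gamma,\tau)$-estimate of $\pi$, with probability at least $1-\delta$.
\end{lemma}

\noindent\textbf{Proof sketch.} We fit a Markov chain to the weighted reports. A semidefinite program then searches for a martingale of this chain whose variance across users exceeds the variance that the chain predicts. If it finds one, we reduce the weights of the users responsible. The prediction is itself inaccurate, but its error is at most a constant times the error $r$ in the martingale means. At termination this gives $r^2\lesssim\alpha(r+\alpha L)$, and hence $r\lesssim\alpha\sqrt L$. Appendices \ref{app:conc} and \ref{app:filter} contain the proof.

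\medskip
\noindent\textbf{Discussion of Lemma \ref{lem:query}.} The leading error in a policy's value is $\sqrt{\gamma\tau}\lesssim\alpha\sqrt{L/k}$. It depends on the size of the MDP only through a logarithm, because all layers are tested together.

We call one use of Lemma \ref{lem:query} a \emph{query}, and call the query \emph{accurate} if it returns a $(\gamma,\tau)$-estimate. A \emph{phase} is a block of $k$ rounds in which disjoint, freshly drawn groups answer several queries. Every phase costs every user $k$ episodes, so exploration must use few phases.

\begin{lemma}[Exploration]\label{lem:explore}
Let $\alpha\le\alpha_0$, $\gamma=\alpha/\ell^2$ and $\tau\in(0,1)$. Let $\Lambda$ be an integer with $\Lambda\ge\log(1+N/\tau)$ and $\Lambda\ge\log_2(2N\ell/\delta)$. There is a procedure that uses at most $\ell\Lambda$ phases of at most $N+1$ queries each, and returns a set $\Pi$ of at most $(N+1)\Lambda$ Markov policies. With probability at least $1-\delta/2$, either some query is inaccurate, or
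\begin{equation}\label{eq:cover}
\ip{d_P^\pi}{u}\ \lesssim\ \Lambda\kappa\max_{\pi'\in\Pi}\ip{d_P^{\pi'}}{u}+\ell^4\Lambda^3\kappa\tau
\end{equation}
for every deterministic policy $\pi$ and every $u\in[0,1]^\cX$.
\end{lemma}

\noindent\textbf{Proof sketch.} We fit the layers in order. A cover computed in the fitted model may rely on false transitions, and discovering them one at a time would take too many phases. Before planning, we therefore multiply the transition probabilities by $e^{-\varphi}$, where $\varphi\ge0$ is a random \emph{toll} that costs every policy little. Online gradient ascent produces a law for $\varphi$ under which no admissible set of false transitions blocks more than a quarter of the targets in expectation. One phase then certifies half of the remaining targets in expectation, and \eqref{eq:ideal} applies to each certified set. Appendix \ref{app:explore} contains the procedure and its analysis.

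\medskip
The algorithm ends with one more phase. It queries every policy in $\Pi$, picks a kernel consistent with all the answers, and returns an optimal policy for that kernel.

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose that Assumption \ref{ass:value} holds, $0<\eps\le\alpha\le\alpha_0$ and $\delta\in(0,1/2)$. There is $m_0=\widetilde O(S^5A^3/\alpha^2)$ such that, for every $m\ge m_0$, the algorithm returns an $\eps$-optimal policy with probability at least $1-\delta$ after
\[
K=\widetilde O\Bigl(\kappa\,\frac{\alpha^2}{\eps^2}+\kappa\,\frac{H^8\alpha}{\eps}\Bigr)
\]
episodes per user. It uses $\widetilde O(H)$ phases and time polynomial in $m$ and $K$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:final}.
\end{proof}

\noindent\textbf{Discussion of Theorem \ref{thm:upper}.} Both terms carry the same factor $\kappa$. The rate therefore does not require $\eps$ to be polynomially small in $S$ or $A$. For fixed $\alpha$, $\eps$ and $A$ and a logarithmic horizon, each user plays $\widetilde O(\sqrt S)$ episodes in total.

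\section{Lower Bound}\label{sec:lower}

We now show that the factor $\kappa$ cannot be avoided.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $S\ge3$, $A\ge2$, $H\ge1$, $m\ge1$ and $\alpha\in(0,1/2)$, and put $\iota=\log(100mS)$. If $\eps\le c\alpha/\iota^{3/2}$, then
\[
K^\star\ge\frac{c\,\kappa\,\alpha^2}{\eps^2\iota^2}.
\]
This holds even if the initial law and the transitions are known, and the server may schedule the users' episodes in any order.
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\noindent\textbf{Discussion of Theorem \ref{thm:lower}.} A tree with $b$ leaves turns one context with $A$ actions into a context with $bA$ options. With $S$ states we can build about $S/b$ such trees. A bandit of this shape has per-user cost proportional to $\min\{S/b,bA\}$. Maximizing over $1\le b\le A^{H-1}$ gives $\kappa$.

\begin{corollary}[Per-User Sample Complexity]\label{cor:main}
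Let $\alpha\le\alpha_0$, $S\ge3$, $m_0\le m\le\mathrm{poly}(S,A,1/\eps)$ and $\eps\le\alpha\min\{H^{-8},c\,\iota^{-3/2}\}$. Then
\[
K^\star=\widetilde\Theta\Bigl(\frac{\alpha^2}{\eps^2}\Bigr)\times
\begin{cases}
S,& S\le A,\\
\sqrt{SA},& A\le S\le A^{2H-1},\\
A^H,& S\ge A^{2H-1}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} with $\delta=1/4$, and Theorem \ref{thm:lower}.
\end{proof}

\noindent\textbf{Key Takeaway.} Without adversaries, tabular RL and contextual bandits have the same leading sample complexity up to logarithms \cite{zjd}. With adversarial users they separate. The middle regime of Corollary \ref{cor:main} collapses when $H=1$, and for longer horizons it exceeds the bandit rate by the factor $\sqrt{S/A}$.

\section{Related Work}

\noindent\textbf{Decision making with adversarial users.} The closest works are \cite{kwon} and \cite{chen}. From \cite{kwon} we take the idea of giving different tasks to random groups of users, and the reward-tape coupling used in our lower bound. Their upper bound needs fewer users than ours, allows $\alpha<1/3$, and assumes only bounded reward variance. The algorithm of \cite{chen} makes all honest users follow the same policy. It controls cumulative regret and needs no large population, whereas we bound only the error of the final policy. Other work treats linear bandits \cite{mitra}, policy gradients \cite{fan} and federated Q-learning \cite{maity1,maity2} with adversarial agents. Corruption-robust exploration \cite{lykouris} limits the number of corrupted episodes and does not use the identities of users.

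\medskip
\noindent\textbf{Learning from untrusted batches.} Qiao and Valiant \cite{qiao} introduced this model for discrete distributions. Jain and Orlitsky \cite{jain} and Chen, Li and Moitra \cite{clm} gave efficient filters that compare the observed covariance with the covariance predicted from the current mean. Lemma \ref{lem:query} follows their plan and uses a standard reweighting step \cite{dk}. Bounding the spread of honest statistics by the current error, and then absorbing that term, is a technique of these filters and of the analysis of robust federated regression in \cite{toso}. The new part is a class of martingale tests that controls its own second moments. It yields a variance-sensitive guarantee for whole paths.

\medskip
\noindent\textbf{Policy covers.} Logarithmic designs such as $\pi_0$ appear in \cite{zjzj,lycf}, and layerwise exploration in truncated models appears in \cite{zjzj,qymw}. A single such design gives the factor $N$. The square root in \eqref{eq:ideal} is the analogue of square-root sketches of valuation functions \cite{sketch}. Our simulation lemma uses the total-variance argument of \cite{azar}. We are not aware of an earlier use of random tolls to protect a cover against false transitions.

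\section{Conclusions and Future Work}

We determined the per-user sample complexity of tabular RL with adversarial users up to logarithmic factors, in the range of Corollary \ref{cor:main}, and attained it in polynomial time. We did not optimize the number of users $m_0$, the constant $\alpha_0$, or the factor $H^8$ in the exploration term. The trade-off for small populations remains open, as does the regime $\eps>\alpha$.

\newpage
\appendix

\section{Appendix Roadmap}

Appendix \ref{app:upper} proves the upper bound. Section \ref{app:ineq} relates $D_\gamma$ to occupancies and values. Sections \ref{app:conc} and \ref{app:filter} prove Lemma \ref{lem:query}, Section \ref{app:explore} proves Lemma \ref{lem:explore}, and Section \ref{app:final} combines them. Appendix \ref{app:lower} proves the lower bound and can be read independently.

\section{Upper Bound}\label{app:upper}

\subsection{Supporting Inequalities}\label{app:ineq}

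\begin{lemma}[Divergence]\label{lem:div}
Let $p,p',q$ be probability vectors and $D=D_\gamma(p,q)$. For $\norm f_\infty\le2$,
\begin{equation}\label{eq:dual}
|\ip{p-q}{f}|\le5\sqrt{\gamma D\ip{q}{f^2}}+8D .
\end{equation}
Moreover, $D_\gamma(p,p')\le6D_\gamma(p,q)+6D_\gamma(q,p')$.
\end{lemma}

\begin{proof}
Let $\norm f_\infty\le1$. Using $f^2$ in \eqref{eq:D}, together with $f^4\le f^2$ and $\gamma\le1/3$, gives $\ip p{f^2}\le2\ip q{f^2}+3D/2$. Using $\pm tf$ in \eqref{eq:D}, for $t\in(0,1]$, then gives
\begin{equation}\label{eq:t}
|\ip{p-q}{f}|\le2D/t+3\gamma t\ip q{f^2}.
\end{equation}
The infimum over $t$ is at most $5\sqrt{\gamma D\ip q{f^2}}+4D$, and \eqref{eq:dual} follows by scaling. By symmetry, \eqref{eq:t} with $t=1/3$ gives
\[
\ip{p-q}{f}\le6D_\gamma(p,q)+\gamma\ip p{f^2},\qquad
\ip{q-p'}{f}\le6D_\gamma(q,p')+\gamma\ip{p'}{f^2}.
\]
Adding these proves the last claim.
\end{proof}

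\begin{lemma}[Simulation]\label{lem:sim}
Let $P,Q$ be any two kernels, $\pi$ a Markov policy, and $\Delta=\ip{d_P^\pi}{D_\gamma(P,Q)}$.
\begin{enumerate}
\item[(a)] For all $u\in[0,1]^\cX$, we have $\ip{d_Q^\pi}{u}\lesssim\ip{d_P^\pi}{u}+\ell\Delta$.
\item[(b)] If $P$ satisfies Assumption \ref{ass:value}, then $|J_P(\pi)-J_Q(\pi)|\lesssim\sqrt{\gamma\Delta}+\ell\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove a general bound. Consider kernels $P',P''$ and a reward $\rho(x,o)\in[0,1]$. Let $J',J''$ be the expected totals of $\rho$ under $\pi$ in the two kernels, and put $d=d_{P''}^\pi$. Assume that the action values $U$ of $\pi$ under $P'$ lie in $[0,1]$, and let $V$ be its state values. Assume also that $a,b\ge0$ satisfy
\[
|\ip{P'_x-P''_x}{f}|\le\sqrt{a(x)\ip{P''_x}{f^2}}+b(x)\quad\text{for all $x$ and all }\norm f_\infty\le2 .
\]
With $\bar a=\ip da$ and $\bar b=\ip db$, we claim that
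\begin{equation}\label{eq:gensim}
|J'-J''|\le2\sqrt{3\bar aJ''}+2\bar a+2\bar b .
\end{equation}

Write $V(o)$ for the value of the next state in $o$, taken to be zero at the end of the episode. Put $f_x(o)=\rho(x,o)+V(o)-U(x)$, $\zeta(x)=\ip{P''_x}{f_x}$ and $E=\ip d{|\zeta|}$. Then $\ip{P'_x}{f_x}=0$, and telescoping gives $J''-J'=\ip d\zeta$. Since $(\rho+V)^2\le3\rho+V^2$,
\[
\ip{P''_x}{f_x^2}\le3\ip{P''_x}{\rho(x,\cdot)}+\ip{P''_x}{V^2}-U(x)^2+2|\zeta(x)| .
\]
Sum this against $d$. The terms in $V^2$ and $U^2$ have a nonpositive total, because $V(s)^2$ is at most the $\pi(\cdot|s)$-average of $U(s,\cdot)^2$. The sum is therefore at most $3J''+2E$. By Cauchy--Schwarz,
\[
E\le\sqrt{\bar a(3J''+2E)}+\bar b\le\sqrt{3\bar aJ''}+\bar a+E/2+\bar b,
\]
which proves \eqref{eq:gensim}.

For (a), take $P'=Q$, $P''=P$ and $\rho=u/\ell$. By \eqref{eq:dual} we may take $\bar a=25\gamma\Delta$ and $\bar b=8\Delta$. Thus $J'\lesssim J''+\Delta$.

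For (b), let $e=\min\{D_\gamma(P,Q),1/\ell\}$. Part (a) with $u=\ell e$ gives $\ip{d_Q^\pi}{e}\lesssim\Delta$. Take $P'=P$, $P''=Q$, and the reward bit as $\rho$. We may use $a=25\gamma e$ and $b=8\ell e$. This follows from \eqref{eq:dual} where $e<1/\ell$, and it is trivial elsewhere. Hence $|J_P-J_Q|\lesssim\sqrt{\gamma\Delta J_Q}+\ell\Delta$. Now use $J_Q\le1+|J_P-J_Q|$ and rearrange.
\end{proof}

\subsection{Concentration for Honest Users}\label{app:conc}

Fix $\pi$. An episode is a path $x_0\to s_1\to x_1\to\dots\to s_H\to x_H\to\text{end}$ with $\ell$ edges, where the edges leaving a pair are labelled by outcomes. There are at most $n$ possible edges. Honest paths are independent draws from a Markov chain. Let $z(e)$ be the probability that an honest path uses the edge $e$. Let $Y_i(e)$ count the uses of $e$ in the $k$ paths of user $i$.

By Hoeffding's inequality for sampling without replacement, the group contains at most $2\alpha g$ adversarial users, except with probability $\delta/2$. Condition on such a group, and let $G$ be its set of honest users. For a real function $w$ on edges, put
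\[
Z_i=\ip{Y_i-kz}{w},\qquad \sigma^2=\E Z_i^2\ \ (i\in G),\qquad s^2=\sigma^2+\ell^2\norm w_\infty^2 .
\]
Write $\operatorname{av}$ for the uniform average over $G$.

\begin{lemma}\label{lem:reg}
With probability at least $1-\delta/2$, the following hold for all $w$ and all $a\in[0,1]^G$ with $\operatorname{av}a_i\le4\alpha$:
\begin{equation}\label{eq:reg}
(\operatorname{av}Z_i)^2\le\alpha^2s^2,\qquad
|\operatorname{av}Z_i^2-\sigma^2|\le\alpha s^2,\qquad
\operatorname{av}a_iZ_i^2\lesssim\alpha\log^2(1/\alpha)\,s^2 .
\end{equation}
On this event, \eqref{eq:reg} also holds for vector-valued $w$ with $\max_e\norm{w_e}\le1/\ell$. In that case squares are replaced by squared norms, and $s^2=\sigma^2+C\log n$.
\end{lemma}

\begin{proof}
By homogeneity it suffices to treat $\norm w_\infty\le1/\ell$, with $s^2$ replaced by $\sigma^2+1$. Then $Z_i$ is a sum of $k$ independent centered variables bounded by $2$. Bernstein's inequality gives $\Pr(|Z_i|>ts)\le Ce^{-ct}$. In particular, $\E(Z_i^2/s^2-L_0)_+\le\alpha$ for $L_0=C\log^2(1/\alpha)$.

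We use the following case of \cite[Theorem 3.1]{kc}. If $\Pr(|X|>t)\le Ce^{-c\sqrt t}$ for all $t>0$, then with probability at least $1-2e^{-y}$ the average of $|G|$ independent copies of $X$ is within $O(\sqrt{y/|G|}+y^2/|G|)$ of $\E X$.

Apply it to $Z_i/s$, $Z_i^2/s^2$ and $(Z_i^2/s^2-L_0)_+$, for every $w$ in a sup-norm net of mesh $c\alpha^2/(k^2\ell)$. The union bound needs $y=O(n\log(k/\alpha)+\log(1/\delta))$, so all deviations are at most $\alpha/2$ by the choice of $g$. Both $Z_i$ and $\sigma$ are bounded by $2k$ and are $2k\ell$-Lipschitz in $w$. This extends the first two bounds, and the bound $\operatorname{av}(Z_i^2-L_0s^2)_+\le2\alpha s^2$, to all $w$. The third bound follows from $a_iZ_i^2\le a_iL_0s^2+(Z_i^2-L_0s^2)_+$.

For vector-valued $w$, apply \eqref{eq:reg} to $e\mapsto\ip\theta{w_e}$ and average over a standard Gaussian vector $\theta$. We have $\E\max_e\ip\theta{w_e}^2\le C\log(n)/\ell^2$, which gives the claim.
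\end{proof}

\subsection{The Filter and the Proof of Lemma \ref{lem:query}}\label{app:filter}

For weights $q\in[0,1]^g$, let $\E_q$ be the normalized weighted average over the group. Put $\hat z=\E_qY_i/k$. Let $\hat p$ be the chain that leaves each vertex with probabilities proportional to $\hat z$, and uniformly where $\hat z$ vanishes on all outgoing edges. All reports are paths, so $\hat z$ is a unit flow. It therefore equals the edge occupancy of $\hat p$.

A function $w$ on edges is \emph{centered} if its $\hat p$-mean over the edges leaving each vertex is zero. A \emph{test} is a centered function with values in a Euclidean space such that
\[
\max_e\norm{w_e}\le1/\ell,\qquad \nu(w):=k\sum_e\hat z(e)\norm{w_e}^2\le1 .
\]
For a test, put $T_i=\sum_eY_i(e)w_e$, and note that $\E_qT_i=0$. Define
\[
\lambda:=\max_{\text{tests }w}\bigl\{\E_q\norm{T_i}^2-\nu(w)\bigr\},\qquad
r:=\max_{\text{real-valued tests }w}k\ip zw .
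\]
Computing $\lambda$ is a semidefinite program in the Gram matrix of the vectors $w_e$. The quantity $r$ is used only in the analysis.

\medskip
\noindent\textbf{The filter.} Let $C_1$ be a large constant. Start from $q=(1,\dots,1)$ and repeat the following steps.
\begin{enumerate}
\item If $\lambda\le C_1\alpha L$, stop. Return the occupancies $\tilde d$ and the transitions $\tilde P$ of $\hat p$ at the pairs $x\in\cX$.
\item Otherwise take a maximizing test, and set $t_i=\norm{T_i}^2$. List the users of positive weight in decreasing order of $t_i$. Let $I$ be the shortest prefix of weight at least $2\alpha g$, and abort if there is none. For $i\in I$, multiply $q_i$ by $1-t_i/\max_{j\in I}t_j$.
\end{enumerate}
Each pass sets a weight to zero, so there are at most $g$ passes. We work on the event of Lemma \ref{lem:reg} and prove the following invariant by induction: \emph{the honest users have lost no more weight than the adversarial users}. It implies that the honest users have lost at most $2\alpha g\le4\alpha|G|$. It also implies that the total weight is at least $(1-4\alpha)g$, and that the adversarial share of it is at most $4\alpha$.

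\medskip
\noindent\textbf{Step 1: consequences of the definition of $r$.} By scaling, every centered real function $a$ satisfies
\begin{equation}\label{eq:scale}
k|\ip za|\le r\max\Bigl\{\ell\norm a_\infty,\ \sqrt{k\ip{\hat z}{a^2}}\Bigr\}.
\end{equation}
Let $u$ be an edge function with values in $[0,u_0]$. Let $V(v)$ be the expected remaining sum of $u$ from the vertex $v$ under $\hat p$. For an edge $e$ from $v$ to $v'$, put $a_e=u_e+V(v')-V(v)$. This function is centered, and $\norm a_\infty\le\ell u_0$. Along every path, its sum equals the sum of $u$ minus $\ip{\hat z}u$. Hence $\ip za=\ip{z-\hat z}u$. By orthogonality of martingale increments, $\ip{\hat z}{a^2}$ is the $\hat p$-variance of the sum of $u$, which is at most $\ell u_0\ip{\hat z}u$. Thus
\begin{equation}\label{eq:occ}
k|\ip{z-\hat z}{u}|\le r\max\Bigl\{\ell^2u_0,\ \sqrt{k\ell u_0\ip{\hat z}u}\Bigr\}.
\end{equation}

\medskip
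\noindent\textbf{Step 2: the predicted variance is accurate.} Fix a test $w$ and write $\nu=\nu(w)$. Let $F$ be the sum of $w$ along an honest path, and let $\mu=k\E F$. Then $T_i=\mu+Z_i$, where $Z_i$ is defined by the same formula for all users. We claim that
\begin{equation}\label{eq:self}
\norm\mu\le r,\qquad|\sigma^2-\nu|\le4r .
\end{equation}
The first bound follows by projecting $w$ on a unit vector. For the second, let $W(v)$ be the conditional mean of the sum of $w$ before $v$, given that an honest path visits $v$. Set $W(v)=0$ if $v$ is never visited. Then $\norm{W(v)}\le1$. For an edge $e$ leaving $v$, put $w'_e=\ip{W(v)}{w_e}$ and $u_e=\norm{w_e}^2$. The Markov property gives
\[
\E\norm F^2=\ip zu+2\ip z{w'} .
\]
The function $w'$ is centered and $|w'_e|\le\norm{w_e}$. It is therefore a test, and $k|\ip z{w'}|\le r$. Inequality \eqref{eq:occ} with $u_0=\ell^{-2}$ gives $|k\ip zu-\nu|\le r$. Finally, $k\norm{\E F}^2\le\norm\mu\le r$, because $\norm F\le1$. Since $\sigma^2=k\E\norm F^2-k\norm{\E F}^2$, this proves \eqref{eq:self}.

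Put $\xi=\alpha L+r$. By \eqref{eq:self}, $s^2\lesssim\log n+r$. As $\alpha\log^2(1/\alpha)\le1$, we get $\alpha\log^2(1/\alpha)s^2\lesssim\xi$. Let $\E_G$ be the normalized $q$-weighted average over honest users. Apply \eqref{eq:reg} with $a_i=1-q_i$, using Cauchy--Schwarz for the mean. This gives
\begin{equation}\label{eq:honest}
\norm{\E_GZ_i}^2\lesssim\alpha\xi,\qquad\bigl|\E_G\norm{Z_i}^2-\nu\bigr|\lesssim\xi .
\end{equation}

\medskip
\noindent\textbf{Step 3: $\lambda$ controls $r$.} Take a real-valued test with $\mu=r$. Then $\E_qZ_i=-r$ and $\E_qZ_i^2=\E_qT_i^2+r^2\le\nu+\lambda+r^2$. By \eqref{eq:honest} and $\nu\le1$, honest users contribute at least $\nu-O(\xi)$ to $\E_qZ_i^2$. Adversarial users thus contribute $O(\lambda+r^2+\xi)$. Their share of the weight is at most $4\alpha$. By Cauchy--Schwarz, the square of their contribution to $\E_qZ_i$ is $O(\alpha(\lambda+r^2+\xi))$. Together with \eqref{eq:honest}, this yields $r^2\lesssim\alpha(\lambda+r^2+r+\alpha L)$. For small $\alpha_0$ the terms in $r^2$ and $r$ can be absorbed, and
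\begin{equation}\label{eq:rlambda}
r^2\lesssim\alpha(\lambda+\alpha L).
\end{equation}
No constant so far depends on $C_1$.

\medskip
\noindent\textbf{Step 4: the invariant is preserved.} Suppose that $\lambda>C_1\alpha L$. By \eqref{eq:rlambda},
\[
r^2+\xi\lesssim(\alpha+C_1^{-1/2})\lambda .
\]
We choose $\alpha_0$ and $C_1$ so that this is a sufficiently small multiple of $\lambda$. By \eqref{eq:self} and \eqref{eq:honest}, $\E_Gt_i\le\nu+O(r^2+\xi)$, whereas $\E_qt_i=\nu+\lambda$. Hence $\sum_{i\notin G}q_it_i\ge g\lambda/2$. The set $I$ holds the largest scores and has at least the weight of the adversarial users. Therefore $\sum_{i\in I}q_it_i\ge g\lambda/2$ as well.

The weight of $I$ is at most $2\alpha g+1\le4\alpha|G|$. The last bound in \eqref{eq:reg} and $t_i\le2r^2+2\norm{Z_i}^2$ give
\[
\sum_{i\in I\cap G}q_it_i\le Cg(r^2+\xi)\le g\lambda/4 .
\]
So at least half of the removed weight is adversarial, and the invariant persists.

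\medskip
\noindent\textbf{Step 5: the output.} At termination, \eqref{eq:rlambda} gives $r\lesssim\alpha\sqrt L$. Put $\tau_0=\alpha^2L/(\gamma k)$, and note that $\tau_0\ge\ell^2\alpha L/k$. For an edge function $u$ with values in $[0,1]$, inequality \eqref{eq:occ} gives
\begin{equation}\label{eq:two}
|\ip{z-\hat z}{u}|\le\tfrac12\ip{\hat z}u+\frac{r\ell^2}k+\frac{r^2\ell}{2k}\le\tfrac12\ip{\hat z}u+O(\tau_0).
\end{equation}
Identify a function on $\cX$ with the edge function that takes its value at $x$ on all edges leaving $x$, and is zero on edges leaving states. Then \eqref{eq:two} gives the last two conditions of Definition \ref{def:estimate} with error $O(\tau_0)$.

For the first condition, let $f$ attain $D_\gamma(P_x,\tilde P_x)$ on the edges leaving each $x$, and let it vanish elsewhere. Let $a$ be obtained by centering $f$ at each vertex. Then $\norm a_\infty\le2$ and $\ip{\hat z}{a^2}\le\ip{\hat z}{f^2}$. By \eqref{eq:D} and \eqref{eq:scale},
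\[
\ip{d_P^\pi}{D_\gamma(P,\tilde P)}+\gamma\ip z{f^2}\le\ip za\le\frac{2\ell r}k+\frac{r^2}{2\gamma k}+\frac\gamma2\ip{\hat z}{f^2}.
\]
By \eqref{eq:two}, the right side is at most $\gamma\ip z{f^2}+O(\tau_0)$. Thus $\ip{d_P^\pi}{D_\gamma(P,\tilde P)}\lesssim\tau_0$. Applying \eqref{eq:two} to $u=D_\gamma(P,\tilde P)/2$ gives the same bound with $\tilde d$ in place of $d_P^\pi$. The choice of $k$ makes all three errors at most $\tau$. \qed

\subsection{Exploration and the Proof of Lemma \ref{lem:explore}}\label{app:explore}

If $\kappa=A^H$, let $\Pi$ consist of the uniformly random policy. Its occupancy is at least $A^{-H}d_P^\pi$ for every $\pi$, so \eqref{eq:cover} holds. Assume from now on that $\kappa=\min\{S,\sqrt{SA}\}$. Write $D=D_\gamma$, and put
\[
\eta=252\,\ell\Lambda\kappa\tau,\qquad\beta=\tau/N,\qquad M=48\Lambda .
\]

The procedure has stages $h=0,\dots,H$. At stage $h$ it holds a kernel $Q$ on the layers before $h$, and a substochastic kernel $\bar Q\le Q$ on the same layers. Missing mass ends the episode. This defines $d_{\bar Q}^\pi$ on the layers up to $h$. A \emph{toll} is a function $\varphi(x,o)\ge0$ on the transitions of the fitted layers. We write $d_\varphi^\pi$ for occupancies under $\bar Qe^{-\varphi}$. Define the convex set
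\[
\cB=\Bigl\{\psi:\ 0\le\psi\le1,\ \ \max_\pi\sum_{x,o}d_{\bar Q}^\pi(x)\bar Q_x(o)\psi(x,o)\le\eta\Bigr\}.
\]

Given a set $R$ of target pairs and a toll $\varphi$, choose the following policies by a fixed rule. For $y\in R$, let $\pi_y$ maximize $d_\varphi^\pi(y)$. Let $\pi_R$ satisfy
\begin{equation}\label{eq:design}
\sum_{y\in R}\frac{d_\varphi^\pi(y)}{\beta+d_\varphi^{\pi_R}(y)}\le2|R|\qquad\text{for every }\pi .
\end{equation}
Such a policy exists. The occupancies of Markov policies form a polytope, and the maximizer of $\sum_{y\in R}\log(\beta+d(y))$ over it satisfies \eqref{eq:design} with $|R|$ on the right. Finally, put
\[
\Gamma^{\pi,y}(\varphi)=-\nabla_\varphi\log\bigl(\beta+d_\varphi^\pi(y)\bigr),\qquad
\Gamma(\varphi)=\frac1{|R|}\sum_{y\in R}\bigl(\Gamma^{\pi_y,y}(\varphi)+\Gamma^{\pi_R,y}(\varphi)\bigr),
\]
where each policy is held fixed during differentiation.

\medskip
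\noindent\textbf{The procedure.} Stage $h$ starts with $R=\cX_0\cup\dots\cup\cX_h$. While $R\ne\emptyset$, and at most $\Lambda$ times, it performs the following phase.
\begin{enumerate}
\item Run $T=4\ell^2M^2n$ steps of projected online gradient ascent on $M\cB$, with gain vector $\Gamma(\varphi_t)$ at the iterate $\varphi_t$. Let $\varphi$ be a uniformly random iterate. This step uses no episodes.
\item Query the policies $\pi_R$ and $(\pi_y)_{y\in R}$ associated with $\varphi$.
\item \emph{Certify}, and remove from $R$, all $y\in R$ that satisfy
\begin{equation}\label{eq:cert}
d_\varphi^{\pi_y}(y)\le4\tilde d^{\pi_y}(y)+3\tau,\qquad
d_\varphi^{\pi_R}(y)\le4\tilde d^{\pi_R}(y)+9\tau/|R| .
\end{equation}
Here $|R|$ is the size at the start of the phase. Then replace $\bar Q$ by $\bar Qe^{-\varphi}$.
\end{enumerate}
At the end of the stage, choose $Q$ on $\cX_h$ such that $\sum_{x\in\cX_h}\tilde d(x)D(\tilde P_x,Q_x)\le\tau$ for every answer $(\tilde d,\tilde P)$ of the stage. Set $\bar Q=Q$ on $\cX_h$. The procedure aborts if $R\neq\emptyset$ or if no such $Q$ exists. When the queries are accurate, $P$ is a valid choice. The output $\Pi$ is the set of policies queried in stage $H$.

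We assume that the queries are accurate, and prove by induction that throughout stage $h$,
\begin{equation}\label{eq:inv}
\max_\pi\sum_{x\in\cX_0\cup\dots\cup\cX_{h-1}}d_{\bar Q}^\pi(x)D(P_x,Q_x)\le h\eta/\ell .
\end{equation}
The sum is empty for $h=0$. Tolls only decrease occupancies, so they preserve \eqref{eq:inv}. The maximum is attained by a deterministic policy.

\medskip
\noindent\textbf{Step 1: the false transitions form an admissible toll.} Put
\[
\psi^\star(x,o)=\Bigl(1-\frac1{4\ell}-\frac{P_x(o)}{Q_x(o)}\Bigr)_+,
\]
with $\psi^\star=0$ where $Q_x(o)=0$. Use the indicator of $\{o:\psi^\star(x,o)>0\}$ in the definition of $D(Q_x,P_x)$. On this set $P_x\le Q_x$, and we have $2\gamma\le1/(4\ell)$. Hence $\sum_oQ_x(o)\psi^\star(x,o)\le D(P_x,Q_x)$. By \eqref{eq:inv}, $\psi^\star\in\cB$.

For a path $\omega$ from $x_0$ to $y$, let $p_\varphi^\pi(\omega)$ be its probability under $\pi$ and $\bar Qe^{-\varphi}$. Let $\psi(\omega)$ be the sum of $\psi$ along it. Differentiation gives
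\begin{equation}\label{eq:grad}
\ip{\Gamma^{\pi,y}(\varphi)}{\psi}=\frac{\sum_\omega p_\varphi^\pi(\omega)\psi(\omega)}{\beta+d_\varphi^\pi(y)} .
\end{equation}
Entrywise, $P\ge\bar Qe^{-\varphi}(1-1/(4\ell)-\psi^\star)$, and the last factor lies in $[0,1]$. The true probability of $\omega$ is therefore at least $p_\varphi^\pi(\omega)(3/4-\psi^\star(\omega))$. Summing over $\omega$ shows that
\begin{equation}\label{eq:real}
\ip{\Gamma^{\pi,y}(\varphi)}{\psi^\star}\le\tfrac14\quad\Longrightarrow\quad d_\varphi^\pi(y)\le2d_P^\pi(y)+\beta .
\end{equation}

\medskip
\noindent\textbf{Step 2: each phase halves $R$ in expectation.} For fixed $\pi$ and $y$, the function $\varphi\mapsto\log(\beta+d_\varphi^\pi(y))$ is a log-sum-exp of affine functions, so it is convex. For $\varphi\ge0$ its values lie in $[\log\beta,\log(1+\beta)]$. Comparing $\varphi$ with $0$ gives $\ip{\Gamma^{\pi,y}(\varphi)}{\varphi}\le\log(1+1/\beta)\le\Lambda$. Thus $\ip{\Gamma(\varphi)}\varphi\le2\Lambda$.

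By \eqref{eq:grad}, $\Gamma(\varphi)\ge0$ and $\norm{\Gamma(\varphi)}\le2\ell$. The diameter of $M\cB$ is at most $M\sqrt n$. With the usual constant step size, online gradient ascent has regret at most the diameter times the gradient bound times $\sqrt T$, for any sequence of gains \cite{zink}. Here this product is at most $T$. Comparing with $M\psi^\star$ gives
\[
M\,\E\ip{\Gamma(\varphi)}{\psi^\star}\le2\Lambda+1,\qquad\text{and so}\qquad\E\ip{\Gamma(\varphi)}{\psi^\star}\le\tfrac1{16}.
\]
The expectation is over the choice of iterate, given the past.

Call $y$ \emph{blocked} if the premise of \eqref{eq:real} fails for $\pi_y$ or for $\pi_R$. By Markov's inequality, the expected number of blocked targets is at most $|R|/4$. Definition \ref{def:estimate} gives $d_P^{\pi_y}(y)\le2\tilde d^{\pi_y}(y)+\tau$. It also gives $\sum_y(d_P^{\pi_R}(y)-2\tilde d^{\pi_R}(y))_+\le\tau$. So at most $|R|/4$ targets have $d_P^{\pi_R}(y)>2\tilde d^{\pi_R}(y)+4\tau/|R|$. Every other unblocked target satisfies \eqref{eq:cert}.

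Consider $|R|$ multiplied by the indicator that all queries so far were accurate and that no earlier stage aborted. Its expectation shrinks by a factor of at least two in each phase. The probability of an abort with accurate queries is therefore at most $(H+1)N2^{-\Lambda}\le\delta/2$.

\medskip
\noindent\textbf{Step 3: certified targets are covered.} Let $u\in[0,1]^\cX$ and $t\ge\tau$. Suppose that $\ip{\tilde d}u\le t$ for every answer of the stage. Let $R'$ be the set certified in one phase. By \eqref{eq:cert}, for every $\pi$,
\[
d_\varphi^\pi(y)u(y)\le7t\quad(y\in R'),\qquad
\sum_{y\in R'}\bigl(\beta+d_\varphi^{\pi_R}(y)\bigr)u(y)\le14t .
\]
The computation in \eqref{eq:ideal}, with \eqref{eq:design}, gives
\[
\sum_{y\in R'}d_\varphi^\pi(y)u(y)\le\sqrt{7t}\,\sqrt{2N}\,\sqrt{14t}=14\sqrt N\,t .
\]
For deterministic $\pi$ this sum is also at most $7(S+1)t$, so it is at most $21\kappa t$. Later tolls only decrease it. Summing over the phases, at the end of stage $h$ we have
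\begin{equation}\label{eq:stage}
\sum_{x\in\cX_0\cup\dots\cup\cX_h}d_{\bar Q}^\pi(x)u(x)\le21\Lambda\kappa t\qquad\text{for every deterministic }\pi .
\end{equation}

Take $u=D(P,Q)/2$ on $\cX_h$ and $u=0$ elsewhere. By Lemma \ref{lem:div} and the choice of $Q$, we may use $t=6\tau$. Layer $h$ thus adds at most $252\Lambda\kappa\tau=\eta/\ell$ to the left side of \eqref{eq:inv}. This completes the induction. At the end, $\ip{d_{\bar Q}^\pi}{D(P,Q)}\le\eta$ for every $\pi$.

\medskip
\noindent\textbf{Step 4: returning to the true model.} Fix a deterministic $\pi$. View $\bar Q$ as the final kernel $Q$, with each transition followed by an independent chance of being stopped. Since $1-e^{-\varphi}\le\varphi$ and $\varphi\in M\cB$, each toll raises the total stopping probability by at most $M\eta$. There are at most $\ell\Lambda$ tolls and at most $\ell$ layers. Hence
\[
\norm{d_Q^\pi-d_{\bar Q}^\pi}_1\le\ell^2\Lambda M\eta,\qquad
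\ip{d_Q^\pi}{D(P,Q)}\lesssim\ell^2\Lambda^2\eta .
\]
Lemma \ref{lem:sim}(a), with the two kernels exchanged, now gives
\[
\ip{d_P^\pi}u\lesssim\ip{d_{\bar Q}^\pi}u+\ell^3\Lambda^2\eta\qquad\text{for all }u\in[0,1]^\cX .
\]
By Definition \ref{def:estimate}, inequality \eqref{eq:stage} holds for $h=H$ with $t=2\max_{\pi'\in\Pi}\ip{d_P^{\pi'}}u+\tau$. Substituting this bound and the value of $\eta$ proves \eqref{eq:cover}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:final}

Choose a small constant $c_0$, then $\Lambda=\lceil C\log(SA/(\eps\delta))\rceil$ with $C$ large, and put
\[
\tau_1=\frac{c_0\eps}{\ell^5\Lambda^3\kappa},\qquad
\tau_2=\frac{c_0\eps}{\ell\Lambda\kappa},\qquad
\gamma_2=\min\Bigl\{\frac\alpha{\ell^2},\ \ell\eps\Bigr\}.
\]
Since $\ell\le3S$ and $\kappa\le S$, the conditions of Lemma \ref{lem:explore} hold with $\tau=\tau_1$. Run its procedure to obtain $\Pi$. In one further phase, obtain a $(\gamma_2,\tau_2)$-estimate of each policy in $\Pi$. Choose a kernel $\hat P$ with $\ip{\tilde d}{D_{\gamma_2}(\tilde P,\hat P)}\le\tau_2$ for all these estimates. Return a deterministic optimal policy for $\hat P$.

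\medskip
\noindent\textbf{Accuracy.} There are at most $2\ell\Lambda(N+1)$ queries. Each phase draws its groups afresh and the adversarial set is fixed, so Lemma \ref{lem:query} applies conditionally on the past. Give each query failure probability $\delta/(4\ell\Lambda(N+1))$. With probability at least $1-\delta$, all queries are accurate and \eqref{eq:cover} holds. Then $P$ is a valid choice of $\hat P$, so $\hat P$ exists.

Let $u=D_{\gamma_2}(P,\hat P)/2$. Lemma \ref{lem:div} gives $\ip{\tilde d}u\le6\tau_2$ for each final estimate. Hence $\ip{d_P^{\pi'}}u\le13\tau_2$ for all $\pi'\in\Pi$. By \eqref{eq:cover}, every deterministic $\pi$ satisfies $\ip{d_P^\pi}{D_{\gamma_2}(P,\hat P)}\lesssim c_0\eps/\ell$. Lemma \ref{lem:sim}(b) gives
\[
|J_P(\pi)-J_{\hat P}(\pi)|\lesssim(\sqrt{c_0}+c_0)\,\eps .
\]
For small $c_0$ this error is at most $\eps/2$, so the returned policy is $\eps$-optimal.

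\medskip
\noindent\textbf{Episodes and users.} Exploration takes at most $\ell\Lambda\lceil C\ell^2\alpha L/\tau_1\rceil$ rounds, and the last phase takes $\lceil C\alpha^2L/(\gamma_2\tau_2)\rceil$ rounds. Since $\eps\le\alpha$, their sum is
\[
O\Bigl(L\Lambda\kappa\,\frac{\alpha^2}{\eps^2}+L\Lambda^4\kappa\,\frac{\ell^8\alpha}\eps\Bigr).
\]
A phase needs at most $(N+1)\Lambda$ groups of size $\widetilde O(n^2/\alpha^2)$. This gives $m_0=\widetilde O(S^5A^3/\alpha^2)$.

\medskip
\noindent\textbf{Running time.} Each query solves at most $g$ semidefinite programs. Dynamic programming computes the policies $\pi_y$ and gives a separation oracle for $\cB$. The Frank--Wolfe method, stopped when its gap is at most $|R|$, gives \eqref{eq:design} in time polynomial in $N$ and $1/\beta$. Fitting $Q$ and $\hat P$ are convex feasibility problems. We have described exact solutions for readability. Each solution is used only through an inequality whose threshold is at least inverse polynomial and which tolerates a constant-factor loss. Inverse-polynomial accuracy therefore changes only absolute constants. \qed

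\section{Lower Bound}\label{app:lower}

\subsection{The Hard Instances}

Let $b=\max\{1,\lfloor\kappa/A\rfloor\}$ and $j=\lceil\log_Ab\rceil$. Since $b\le A^{H-1}$, we have $j\le H-1$. Build a tree whose level $i$ has $\lceil b/A^{j-i}\rceil$ states, for $i=0,\dots,j$. Actions move deterministically to children, and surplus actions repeat a child. The tree has $b$ leaves and at most $2b+j+1\le3b$ states. An \emph{option} is a leaf together with a final action, so there are $B=bA\ge\max\{2,\kappa/2\}$ options.

The MDP consists of $n_c=\lfloor S/(3b)\rfloor$ copies of the tree and starts at a uniformly random root. We have $n_c\ge\kappa/6$. For $b=1$ this follows from $S\ge\max\{3,\kappa\}$. For $b>1$ it follows from $S/b\ge SA/\kappa\ge\kappa\ge4$.

Each tree $i$ has a hidden option $\theta_i$, and these are independent and uniform. An episode that ends in the hidden option of its tree is a \emph{hit}. The only reward comes at the last step. It is Bernoulli with mean $1/2+\Delta$ for a hit and $1/2$ otherwise, where $\Delta=4\eps\le1/4$. An $\eps$-optimal policy must hit with probability at least $3/4$.

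\subsection{The Adversary}

Let $a=\alpha/100$ and $n_0=\lfloor a^2/(72\Delta^2\iota)\rfloor$. The hypothesis on $\eps$ gives $n_0\ge2\iota^2$. Let $p$ and $q$ be the laws of $n_0$ independent bits with means $1/2+\Delta$ and $1/2$, respectively. Let $p'$ be the law proportional to $(q-(1-a)p)_+$.

Make each user adversarial independently with probability $a$. Each user has a private tape, from which it reads its rewards on successive hits. An honest tape consists of independent bits of mean $1/2+\Delta$. An adversarial tape starts with a draw from $p'$ and continues with fair bits. In all other respects, adversarial users behave honestly.

The normalizing constant of $p'$ is at least $a$. So the mixture $(1-a)p+ap'$ exceeds $q$ only where $(1-a)p>q$, and there it equals $(1-a)p$. Its total variation distance from $q$ is thus at most $\Pr_p(\log(p/q)>a)$. Under $p$, the variable $\log(p/q)$ is a sum of $n_0$ independent terms. Each has mean at most $4\Delta^2$ and range at most $6\Delta$, and $4n_0\Delta^2\le a/2$. By Hoeffding's inequality,
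\begin{equation}\label{eq:tv}
\mathrm{TV}\bigl((1-a)p+ap',\,q\bigr)\le\exp\Bigl(-\frac{a^2}{72n_0\Delta^2}\Bigr)\le e^{-\iota}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose that an algorithm uses $K\le\kappa n_0/(32\iota)$ episodes per user and succeeds with probability $3/4$ against every admissible adversary. By Markov's inequality, our adversary controls at most $\alpha m$ users with probability at least $0.99$. The algorithm therefore succeeds in the experiment above with probability greater than $0.74$.

Compare this with a \emph{null} experiment, in which all tapes consist of fair bits. There, the transcript and the output are independent of $\theta$. The hit probability of the output has mean $1/B\le1/2$. It is therefore at least $3/4$ with probability at most $2/3$.

We next bound the number of hits in the null experiment. For independent variables $X_i\in[0,R]$, the inequality $\E e^{X_i/R}\le e^{2\E X_i/R}$ gives
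\begin{equation}\label{eq:chernoff}
\Pr\Bigl(\sum_iX_i>2\sum_i\E X_i+R\iota\Bigr)\le e^{-\iota}.
\end{equation}
Dra each user's sequence of $K$ initial states in advance. By \eqref{eq:chernoff}, every user visits every tree at most $R=2K/n_c+\iota$ times, except with probability $mn_ce^{-\iota}\le0.01$. Condition on such a transcript and fix a user. Its numbers of hits in the different trees are independent, because the $\theta_i$ are. They lie in $[0,R]$, and their total mean is at most $K/B$. Apply \eqref{eq:chernoff} again and take a union bound over users. Except with a further probability $0.01$, every user has at most
\[
\frac{2K}B+\frac{2K\iota}{n_c}+\iota^2\le\frac{16K\iota}\kappa+\iota^2\le n_0
\]
hits.

Now couple the two experiments. Use the same $\theta$, server randomness, initial states, and rewards for episodes that are not hits. By \eqref{eq:tv}, we can also make the first $n_0$ entries of all tapes agree, except with probability $me^{-\iota}\le0.01$. If they agree and no user has more than $n_0$ hits in the null experiment, the two transcripts and outputs coincide. The success probability in the first experiment is therefore at most $2/3+0.03<0.74$, a contradiction. Hence
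\[
K^\star>\frac{\kappa n_0}{32\iota}\ge\frac{c\,\kappa\,\alpha^2}{\eps^2\iota^2}.
\]
The argument holds for any order of play, and the initial law and transitions do not depend on $\theta$. \qed

\end{document}
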